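# On the coexistence of phases in models inferred from weakly correlated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field inference of an Ising model sometimes returns a model in which the data describe only a metastable state. We ask what exact inference returns in that case. We consider $N\to\infty$ binary variables with means bounded away from $\pm1$, correlations of order $1/N$ and a non-degenerate correlation matrix, and we assume no further structure. We prove that the exact couplings asymptotically maximize a Gaussian likelihood under a convex constraint of thermodynamic stability. Whenever mean-field inference is metastable, the exact model lies asymptotically on a first order transition. The correlations which its main phase cannot sustain are supplied by system-wide events of probability of order $1/N$. We apply this to subcritical Hawkes processes with finitely many populations. On one open set of parameters, the inferred specific heat per spin diverges at inverse temperatures $\beta\to1$. On another, the inferred couplings between populations which do excite each other vanish to leading order.

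---

Recordings of neurons, or of trades in a market, are often summarized by the least structured distribution which reproduces their means and pair correlations [1]. For binary variables $s_i=\pm1$ this is the Ising model
$$p(s)\propto\exp\Big(\sum_ih_is_i+\sum_{i<j}J_{ij}s_is_j\Big).\tag{1}$$
The couplings are then read as a network of interactions. When all parameters are multiplied by a fictitious inverse temperature $\beta$, a peak of the specific heat near $\beta=1$ is read as a sign of criticality [2].

Mastromatteo and Marsili [3] argued that such signs can be produced by the inference itself. As an illustration they binned a fully connected Hawkes process, which has no phase transition, and fitted (1) by mean-field inversion [4]. They noticed that for wide bins and strong excitation the fitted model has two peaks, and that the data correspond to the *less* probable one.

Such a model does not reproduce the means of the data, so it cannot be the solution of the inverse problem. What, then, is the solution?

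The answer is understood for models with few parameters. Rostami *et al.* [5] found bimodal population activity in pairwise models of neural data, and analyzed it in a homogeneous reduction. Di Carlo *et al.* [6] showed that a single phase of the Curie–Weiss model can sustain only a bounded susceptibility at a given nonzero magnetization, and studied models which constrain a few projections of the activity. Carcamo and Lynn [7] used a double-well approximation to show that data beyond this bound are mapped to the Curie–Weiss coexistence line, and suggested that the effect is more general. Fedele and Vernia [8] treated inversion with several phases when the data are generated by a multi-species Curie–Weiss model.

Here we solve the full problem, with all $N(N+1)/2$ parameters, for arbitrary weakly correlated data. The solution is a convex program whose active constraints are new phases and whose Lagrange multipliers are their weights. The mechanism is akin to a known feature of entropy maximization on unbounded spaces, where a vanishing amount of mass can escape to infinity and carry part of a moment with it [9]. Heterogeneity has two consequences which the Curie–Weiss model cannot display. The new phases can have a latent heat, so that the transition is visible in $\beta$. They can also carry all the correlation between two populations, so that the inferred couplings between these disappear.

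In what follows we first state and prove the general result. We then specialize it to a finite number of populations and apply it to Hawkes processes.

## Stability of inferred models

Let the data have means $m_i$. Put $\sigma_i=\sqrt{1-m_i^2}$ and $z_i=(s_i-m_i)/\sigma_i$. Let $R_{ij}$ be the average of $z_iz_j$ in the data for $i\ne j$, and let $R_{ii}=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $R_i$ for the $i$-th row of $R$. The data are *weakly correlated* if, for fixed $\delta,\kappa>0$ and all $i$,
$$\sigma_i\ge\delta,\qquad |R_i|^2\le\kappa/N,\qquad I+R\succeq\delta I.\tag{W}$$
Unless stated otherwise, the positive constants $c,C$, the constants implied by $\asymp$, and the terms $o(1)$ as $N\to\infty$ depend only on $\delta$ and $\kappa$.

Let $p_0$ be the independent model with means $m_i$, and denote its averages by $\langle\cdot\rangle_0$. Every model (1) can be written as
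$$p=p_0\,e^{Q-\psi(A,b)},\qquad Q(z)=\tfrac12z^TAz+b\cdot z,\qquad\psi=\log\langle e^Q\rangle_0.$$
Here $A$ is symmetric with zero diagonal, $A_{ij}=\sigma_iJ_{ij}\sigma_j$, and $h_i=\operatorname{artanh}m_i+b_i/\sigma_i-\sum_jJ_{ij}m_j$. The model reproduces the data exactly when $(A,b)$ maximizes the strictly concave log-likelihood
$$\ell(A,b)=\tfrac12\operatorname{tr}AR-\psi(A,b).$$

Let $p_y$ be the independent model with means $x_i=m_i+\sigma_iy_i$. The vector $y$ always ranges over the box where all $|x_i|\le1$, so $|y|^2\le CN$. Write $D(y)=\sum_iD_i(y_i)=\mathrm{KL}(p_y\|p_0)$. Since $D_i''=\sigma_i^2/(1-x_i^2)$, we have
$$D(y)\ge\frac{\delta^2|y|^2}2,\qquad D_i(t)\ge\frac{t^2}{2(1+2|t|/\delta)}.\tag{2}$$
The excess free energy of the state $p_y$ in the model $p$ is
$$\mathrm{KL}(p_y\|p)=D(y)-\tfrac12y^TAy-b\cdot y+\psi(A,b).\tag{3}$$
Accordingly, we call a symmetric matrix $A$, with any diagonal, *stable* if
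$$\tfrac12y^TAy\le D(y)\quad\text{for all }y.$$
Stable matrices form a closed convex set containing $0$. By (2),
$$A\text{ stable},\quad\|A'-A\|_{\rm op}\le t\quad\Longrightarrow\quad A'/(1+t/\delta^2)\text{ stable}.\tag{4}$$

Replacing $z$ by a standard Gaussian vector turns $\ell(A,0)$ into
$$L(A)=\tfrac12\operatorname{tr}AR-\Gamma(A),\qquad\Gamma(A)=-\tfrac12\big[\operatorname{tr}A+\log\det(I-A)\big].$$
We use this formula for all symmetric $A\prec I$, and set $L=-\infty$ otherwise. The unconstrained maximizer of $L$ is $A^{\rm mf}=I-(I+R)^{-1}$, which is mean-field inversion [4]. Its stability is measured by
$$\Theta=\sup_{y\ne0}\frac{y^TA^{\rm mf}y}{2D(y)}.$$
The metastability observed in [3] is the case $\Theta>1$.

Let $A^*$ be the maximizer of $L$ **among stable matrices**. We call $y\neq0$ a *spurious phase* if $\frac12y^TA^*y=D(y)$.

**Theorem 1.** *Assume* (W). *For large $N$ there is a unique model* (1) *which reproduces the data, and its parameters satisfy*
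$$\|A-A^*\|+|b|=o(1).$$
*Every spurious phase has $|y|^2\ge cN$. There are finitely many spurious phases $y^j$ and weights $w_j>0$ such that*
$$I+R=(I-A^*)^{-1}+G,\qquad G=\sum_jw_j\,y^j(y^j)^T,\tag{5}$$
$$N\sum_jw_j\asymp\|A^*-A^{\rm mf}\|\asymp(\Theta-1)_+.\tag{6}$$

The couplings are of order $1/N$ in root mean square, and the theorem determines them with root mean square error $o(1/N)$. In particular, mean-field inversion is asymptotically exact if and only if $\limsup\Theta\le1$.

To describe the fitted model $p$, we tilt it by an observable $F$ and write $\langle\cdot\rangle_{(t)}$ for averages with weight proportional to $p\,e^{tF}$. For $F=v\cdot z$ this is a change of fields. For $F=\log p$ it is a change of inverse temperature to $\beta=1+t$. We denote entropy by $S$.

**Theorem 2.** *Assume* (W) *and let $p$ be the fitted model.*

*(a) There is $\varepsilon=\varepsilon(\delta,\kappa)>0$ such that*
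$$c(\Theta-1)_+-o(1)\le N\,p\big(|Az|>\varepsilon\sqrt N\big)\le C(\Theta-1)_++o(1).$$

*(b) Suppose $\limsup\Theta<1$. Let $F=\log p$, or $F=v\cdot z$ with $|v|^2=O(N)$. Then $\langle F\rangle_{(t_N)}-\langle F\rangle_p=o(N)$ for every sequence $t_N\to0$.*

*(c) Suppose $\Theta>1$, and let $y$ be a spurious phase. Then $\mathrm{KL}(p_y\|p)=o(N)$. For $F=y\cdot z$ there is a sequence $t_N\to0$ along which $|\langle F\rangle_{(t_N)}-\langle F\rangle_p|/N$ stays bounded away from zero, and $\operatorname{Var}_{(t)}F/N$ diverges at some $t$ between $0$ and $t_N$. The same holds for $F=\log p$ if $|S(p_y)-S(p_0)|/N$ stays bounded away from zero.*

The event in (a) is that the local fields deviate from their means by an amount of order one on a finite fraction of the sites. Part (c) is what we mean by a first order transition.

### The range of the Gaussian approximation

We call a matrix *$\rho$-diffuse* if all its rows have norm at most $\rho/\sqrt N$. We call $Q$ $\rho$-diffuse if $A$ is, and if also $|b_i|\le\rho/\sqrt N$ for all $i$. In this subsection constants may depend on $\rho$ and on a number $\eta\in(0,\frac12)$.

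**Lemma 1.** *There is $\varepsilon>0$ with the following property. If $A$ is $\rho$-diffuse and $A\preceq(1-2\eta)I$, then $\frac12y^TAy\le(1-\eta)D(y)$ whenever $|Ay|\le\varepsilon\sqrt N$.*

*Proof.* Suppose first that $|y|\le\gamma^2\sqrt N$. At most $\gamma^2N$ coordinates have $|y_i|>\gamma$, and the corresponding rows of $A$ have Frobenius norm at most $\rho\gamma$. Let $y'$ be $y$ with these coordinates set to zero. By (2),
$$y^TAy\le y'^TAy'+2\rho\gamma|y|^2\le2D(y)\big[(1-2\eta)(1+2\gamma/\delta)+2\rho\gamma/\delta^2\big].$$
Fix $\gamma$ so that the bracket is at most $1-\eta$. If instead $|y|>\gamma^2\sqrt N$, then $y^TAy\le\varepsilon|y|^2/\gamma^2$. This is at most $D(y)$ for $\varepsilon=\gamma^2\delta^2/2$. ∎

The next lemma uses a spectral truncation familiar from proofs of the mean-field approximation [10], and a bound on probabilities of convex sets due to Csiszár [9].

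**Lemma 2.** *Let $A$ have zero diagonal and let $\|A\|,|b|\le\rho$. Let $\Omega$ be a convex set on which $\frac12y^TAy\le(1-\eta)D(y)$. Then $\langle e^Q1_{z\in\Omega}\rangle_0\le C$.*

*Proof.* Write $A=A'+A''$, where $A'$ retains the eigenvalues of modulus larger than $\tau$. The rank of $A'$ is at most $\rho^2/\tau^2$, so $\operatorname{tr}A''=-\operatorname{tr}A'$ is bounded. Let $u=1+\eta/2$ and let $u'$ be its conjugate exponent.

The Hanson–Wright inequality [11] states that
$$p_0\big(|z^TXz-\operatorname{tr}X|>t\big)\le2\exp\big[-c_\delta\min(t^2/\|X\|^2,\ t/\|X\|_{\rm op})\big].$$
For small $\tau$ it bounds $\langle e^{u'z^TA''z}\rangle_0$. Hoeffding's lemma bounds $\langle e^{2u'b\cdot z}\rangle_0$. By Hölder's inequality it remains to bound $\langle e^{uz^TA'z/2}1_\Omega\rangle_0$. Taking also $\tau\le\eta\delta^2/4$, we get from (2) that
$$\tfrac u2y^TA'y\le(1-\eta/4)D(y)\quad\text{on }\Omega.$$

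Let $P$ be the projection on the range of $A'$, and tile this range with unit cubes. For a cube $B$, consider the event $\{z\in\Omega,\ Pz\in B\}$, if it is nonempty, and let $y$ be the conditional mean of $z$. By convexity $y\in\Omega$ and $Py\in B$. Minus the logarithm of the probability of the event is the divergence of the conditional law from $p_0$. This is at least the sum of the divergences of its marginals, which is $D(y)$. Hence the cube contributes at most
$$e^{\frac u2y^TA'y+C(1+|Py|)-D(y)}\le e^{-c|Py|^2+C(1+|Py|)}.$$
The dimension is bounded, so the sum over cubes is bounded. ∎

Applied to $(1+\eta)Q$, the lemma shows that $e^Q1_\Omega$ is bounded in $L^{1+\eta}(p_0)$.

We also need the invariance principle [12]. Let $\xi$ be a standard Gaussian vector. Let $Q_1,Q_2$ be $\rho$-diffuse with zero diagonals, and let $\varphi$ have bounded third derivatives. Then
$$\langle\varphi(Q_1(z),Q_2(z))\rangle_0=\mathbb E\,\varphi(Q_1(\xi),Q_2(\xi))+O(N^{-1/2}).\tag{7}$$
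To see this, replace $z_i$ by $\xi_i$ one coordinate at a time. Each $Q_k$ is affine in that coordinate, with a slope whose third absolute moment is $O(N^{-3/2})$. The first two moments of $z_i$ and $\xi_i$ agree, so each replacement costs $O(N^{-3/2})$.

If $A\preceq(1-\eta)I$, then $e^{Q(\xi)}$ is bounded in $L^{1+\eta/2}$. Applying (7) to smooth truncations of the exponential therefore gives, for such $\rho$-diffuse $Q$,
$$\psi(A,b)\ge\Gamma(A)+\tfrac12b^T(I-A)^{-1}b-o(1).\tag{8}$$
If Lemma 2 applies with $\Omega=\mathbb R^N$, then $e^{Q(z)}$ is also uniformly integrable, and (8) is an equality up to $o(1)$.

### The constrained problem

*Concavity.* With $B=(I+R)^{1/2}(I-A)(I+R)^{1/2}$ we have
$$L(A)=L(A^{\rm mf})-\tfrac12\operatorname{tr}(B-I-\log B).$$
Also $0\le L(A^{\rm mf})=-\frac12\log\det(I+R)\le C$, by (W) and $\operatorname{tr}R=0$. Thus on the convex set $\mathcal L=\{L\ge-1\}$ the eigenvalues of $B$ lie in $[c,C]$, and $\|B-I\|\le C$. It follows that $\mathcal L$ is compact and that
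$$\|A\|\le C_0,\qquad cI\preceq I-A\preceq CI\qquad\text{on }\mathcal L.\tag{9}$$
The gradient of $L$ is $\frac12[I+R-(I-A)^{-1}]$. By (9), its second derivative in a direction $X$ lies between $-C\|X\|^2$ and $-c\|X\|^2$. So $A^*$ exists and is unique, and
$$L(A)\le L(A^*)-c\|A-A^*\|^2\quad\text{for stable }A\in\mathcal L.\tag{10}$$

*$A^*$ is diffuse.* Let $A'$ be $A^*$ with row and column $i$ set to zero. It is stable, because setting $y_i=0$ does not increase $D$. The matrix $\nabla\Gamma(A')=\frac12[(I-A')^{-1}-I]$ vanishes on row and column $i$, so it is orthogonal to $A^*-A'$. Strong convexity of $\Gamma$ on the segment from $A'$ to $A^*$ gives
$$0\le L(A^*)-L(A')\le A^*_i\cdot R_i-c|A^*_i|^2.$$
Hence $|A_i^*|\le C/\sqrt N$. By (9) and Lemma 1, every spurious phase has $|A^*y|>\varepsilon\sqrt N$, and so $|y|^2\ge cN$. The spurious phases therefore form a compact set, and the matrices $yy^T$ generate a closed convex cone.

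*Proof of (5).* Suppose that $G=2\nabla L(A^*)$ lies outside this cone. Separate it from the cone, and subtract a small multiple of $I$ from the separating matrix. This gives a symmetric $X$ with $\operatorname{tr}GX>0$ and $y^TXy<0$ for all spurious phases.

Then $A^*+tX$ is stable for small $t>0$. Where $|A^*y|\le\varepsilon\sqrt N$, this follows from Lemma 1 and (2). On the compact set where $|A^*y|\ge\varepsilon\sqrt N$ and $y^TXy\ge0$, the function $D(y)-\frac12y^TA^*y$ has a positive minimum. For the remaining $y$ the perturbation is negative. But $L(A^*+tX)>L(A^*)$ for small $t$, which is a contradiction.

Conversely, any stable $A\prec I$ which satisfies (5), with vectors $y^j$ such that $\frac12(y^j)^TAy^j=D(y^j)$, is the maximizer. Indeed, for stable $A'$, concavity gives
$$L(A')-L(A)\le\tfrac12\sum_jw_j\,(y^j)^T(A'-A)y^j\le0.\tag{11}$$

*Proof of (6).* We have $\|G\|\le CN\sum_jw_j$, and
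$$cN\sum_jw_j\le2\sum_jw_jD(y^j)=\operatorname{tr}A^*G\le C\|G\|.$$
Since $G=(I+R)(A^{\rm mf}-A^*)(I-A^*)^{-1}$, we also have $\|G\|\asymp\|A^{\rm mf}-A^*\|$.

If $\Theta\le1$ then $A^*=A^{\rm mf}$. If $\Theta>1$, then (4) gives $\Theta-1\le C\|A^{\rm mf}-A^*\|$. In the other direction, $A^{\rm mf}/\Theta$ is stable, so
$$c\|A^{\rm mf}-A^*\|^2\le L(A^{\rm mf})-L(A^{\rm mf}/\Theta)\le C(\Theta-1)^2.$$

### The exact problem

We now complete the proof of Theorem 1. Let $(A,b)$ maximize $\ell$ over the compact set where $\|A\|\le C_0+1$ and $|b|\le1$. Since $\ell(A,b)\ge\ell(0,0)=0$, we have $0\le\psi(A,b)\le C_1$. We show in four steps that this maximizer is close to $(A^*,0)$.

*i) $Q$ is diffuse.* Fix $i$ and write $Q=Q'+z_iT$, where $T=b_i+A_i\cdot z$. Neither $Q'$ nor $T$ involves $z_i$. Let $p'$ and $\psi'$ correspond to $Q'$. Put $a^2=b_i^2+|A_i|^2$ and $\Lambda(t)=\log\langle e^{tz_i}\rangle_0\ge0$. The parameters of $Q'$ lie in the same compact set. Optimality and Jensen's inequality therefore give
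$$a|R_i|\ge\psi-\psi'=\log\langle e^{\Lambda(T)}\rangle_{p'}\ge\langle\Lambda(T)\rangle_{p'}.\tag{12}$$
In particular $\psi'\le\psi\le C_1$.

Under $p_0$ we have $\langle T^2\rangle_0=a^2$ and $\langle T^4\rangle_0\le Ca^4$. The Paley–Zygmund inequality gives $p_0(|T|\ge a/2)\ge2c_1$. Since $\langle Q'^2\rangle_0\le C$, there is $C_2$ with $p_0(Q'<-C_2)\le c_1$. Hence
$$p'(|T|\ge a/2)\ge c_1e^{-C_1-C_2}.$$
As $a$ is bounded, $\Lambda(t)\ge ca^2$ for $|t|\ge a/2$. So (12) gives $a\le C|R_i|\le C/\sqrt N$.

*ii) Upper bound on $\ell$.* Fix $\eta$ with $\frac12(\log\eta^{-1}-1)>C_1+1$. Suppose that the top eigenvalue of $A$ exceeds $1-\eta$, and choose $t<1$ so that the top eigenvalue of $tA$ equals $1-\eta$. Convexity of $\psi$ and (8) then give
$$C_1\ge\psi(tA,tb)\ge\Gamma(tA)-o(1)>C_1+1-o(1),$$
which is impossible for large $N$. So $A\preceq(1-\eta)I$, and (8) yields
$$\ell(A,b)\le L(A)-c|b|^2+o(1).\tag{13}$$
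In particular $A\in\mathcal L$.

*iii) $A$ is nearly stable.* Lemma 1 gives $\frac12y^TAy\le D(y)$ where $|Ay|\le\varepsilon\sqrt N$. Elsewhere $|y|\ge c\sqrt N$. Since (3) is nonnegative, for these $y$ we have
$$\tfrac12y^TAy\le D(y)+|y|+C_1\le(1+C/\sqrt N)D(y).$$
So $\tilde A=A/(1+C/\sqrt N)$ is stable. By concavity $\tilde A\in\mathcal L$ and $L(\tilde A)\ge L(A)-o(1)$.

*iv) Lower bound on $\ell$.* Let $A^\circ$ be $A^*$ with its diagonal removed. The removed entries are $O(N^{-1/2})$. The diagonal entries of
$$2\nabla L(A^\circ)=R-A^\circ-A^\circ(I-A^\circ)^{-1}A^\circ$$
are $O(1/N)$, because $A^\circ$ is diffuse. Concavity gives $L(A^\circ)\ge L(A^*)-o(1)$.

Fix $t\in(0,1)$. By (4), Lemma 2 applies to $tA^\circ$ with $\Omega=\mathbb R^N$ for large $N$. The equality case of (8) gives
$$\ell(A,b)\ge\ell(tA^\circ,0)=L(tA^\circ)+o(1)\ge tL(A^*)-o(1).$$
Letting $t\to1$, we obtain $\ell(A,b)\ge L(A^*)-o(1)$.

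Combine this with (13), and apply (10) to $\tilde A$. The result is $\|\tilde A-A^*\|^2+|b|^2=o(1)$. So $(A,b)$ is an interior point of the compact set. By strict concavity it is the unique global maximizer of $\ell$, and it reproduces the data. This proves Theorem 1. The same inequalities show that
$$\psi(A,b)=\Gamma(A)+o(1),\qquad S(p_0)-S(p)=\ell(A,b)\le C.\tag{14}$$

### Weight and response of the spurious phases

*Proof of Theorem 2(a).* Take $\varepsilon$ from Lemma 1 for the fitted $A$, and let $\Omega=\{y:|Ay|\le\varepsilon\sqrt N\}$. By Lemma 2, $e^Q1_\Omega$ is bounded in $L^u(p_0)$ for some $u>1$. Under $p_0$ all moments of $|Az|^2$ are bounded, so $p_0(\Omega)\to1$ and $|Az|^2e^Q1_\Omega$ is uniformly integrable.

The diagonal entries of $A^2$ are $O(1/N)$. So the diagonal part of $z^TA^2z$ differs from $\operatorname{tr}A^2$ by a term of variance $O(1/N)$, and the same holds for $\xi$. The off-diagonal part is diffuse. Hence (7), (14) and $|b|=o(1)$ give
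$$\langle|Az|^2\,1_\Omega\rangle_p=e^{-\psi}\,\mathbb E\big[|A\xi|^2e^{Q(\xi)}\big]+o(1)=\operatorname{tr}A^2(I-A)^{-1}+o(1).$$
On the other hand $\langle|Az|^2\rangle_p=\operatorname{tr}A^2(I+R)$ exactly, because $p$ reproduces the data. Subtracting, and using Theorem 1, we find
$$\langle|Az|^2\,1_{\Omega^c}\rangle_p=\sum_jw_j|A^*y^j|^2+o(1).$$
On $\Omega^c$ we have $|Az|^2\asymp N$, and likewise $|A^*y^j|^2\asymp N$. The claim follows from (6).

*Proof of (b).* Here constants may also depend on the gap $1-\limsup\Theta$ and on the bound on $|v|^2/N$. Now $A^*=A^{\rm mf}$, so Lemma 2 applies to $A$ with $\Omega=\mathbb R^N$. Thus $e^Q$ is bounded in $L^u(p_0)$ for some $u>1$.

Dropping an additive constant, $F$ equals $v\cdot z$ or $v\cdot z+Q$, with $|v|^2\le CN$. Put $\phi(t)=\log\langle e^{tF}\rangle_p$. Hölder's inequality and Hoeffding's lemma give $\phi(t)\le C+Ct^2N$ for $|t|\le c$. Also $\phi(t)\ge t\langle F\rangle_p\ge-C$. By convexity, $|\phi'(t)|\le C(|t|N+\sqrt N)$ for small $|t|$. Since $\phi'(t)=\langle F\rangle_{(t)}$, the claim follows.

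*Proof of (c).* By (3) and Theorem 1,
$$\mathrm{KL}(p_y\|p)\le\tfrac12\|A-A^*\|\,|y|^2+|b||y|+C_1\le\omega_NN,$$
for a positive sequence $\omega_N\to0$. For any $F$, the Gibbs variational inequality gives $\phi(t)\ge t\langle F\rangle_{p_y}-\omega_NN$. Let $d=\langle F\rangle_{p_y}-\langle F\rangle_p$ and $t_N=\operatorname{sign}(d)\sqrt{\omega_N}$. Convexity gives $t_N\phi'(t_N)\ge\phi(t_N)$, and hence
$$|\phi'(t_N)-\phi'(0)|\ge|d|-\sqrt{\omega_N}\,N.$$
For $F=y\cdot z$ we have $d=|y|^2\ge cN$. For $F=\log p$ we have $d=S(p_0)-S(p_y)+o(N)$, by (14). The statement on the variance $\phi''$ follows from the mean value theorem. ∎

### The case of finitely many populations

Let the spins form $k$ populations of sizes $f_aN$, with $k$ and the fractions $f_a$ fixed. Suppose that the data satisfy (W) and are invariant under permutations within each population. By uniqueness, the fitted model has the same invariance. Suppose also that $m_i\to m_a$ and $N\sqrt{f_af_b}\,R_{ij}\to\hat R_{ab}$, for $i\neq j$ in populations $a$ and $b$.

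Define a $k\times k$ problem by the same formulas as before, with $\hat R$ in place of $R$ and
$$\hat D(y)=\sum_af_aD_a(y_a/\sqrt{f_a}),\qquad y\in\mathbb R^k.$$
Its solution $\hat A$ satisfies $\hat A\prec I$, so its spurious phases are bounded away from zero. The proof of (5) and of its converse therefore applies, and gives a matrix $\hat G$. Spurious phases lie in the interior of the box, since $D_a'$ is infinite at the boundary, and so they satisfy
$$\hat Ay=\nabla\hat D(y),\qquad y\cdot\nabla\hat D(y)=2\hat D(y).\tag{15}$$
By uniqueness and compactness, $\hat A$ depends continuously on $(\hat R,m)$.

Let $V$ be the $N\times k$ matrix whose columns are the normalized indicators of the populations. We claim that
$$\|A^*-V\hat AV^T\|\to0.\tag{16}$$
By Jensen's inequality and $m_i\to m_a$, the matrix $V\hat AV^T/(1+o(1))$ is stable. The lifted vectors $Y^j=\sqrt N\,Vy^j$, with weights $w_j/N$, satisfy (5) for $V\hat AV^T$ up to $o(1)$ in norm. They also satisfy $\frac12(Y^j)^TV\hat AV^TY^j=D(Y^j)+o(N)$. The argument of (11) then gives $L(A^*)\le L(V\hat AV^T)+o(1)$, and (10) proves (16).

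By (3) and (16), every lifted spurious phase has $\mathrm{KL}(p_Y\|p)=o(N)$ and $|Y|^2\asymp N$. These are the only properties used in the proof of Theorem 2(c), which therefore applies to it.

For one population, stability is decided by the Kearns–Saul inequality [13],
$$D_a(t)\ge\tfrac12\theta_at^2,\qquad\theta_a=(1-m_a^2)\frac{\operatorname{artanh}m_a}{m_a}.\tag{17}$$
Here $\theta_a<1$ if $m_a\ne0$, and $\theta_a=1$ if $m_a=0$. Equality holds exactly at $x=\pm m_a$. Indeed, as a function of $x$ the difference of the two sides has derivative $\operatorname{artanh}x-\theta_ax/\sigma_a^2$, so it is even and has its minima at $\pm m_a$. For $k=1$ we obtain
$$\hat A=\min\{\hat R/(1+\hat R),\ \theta\},\tag{18}$$
in agreement with [6, 7]. The only possible spurious phase is then $x=-m$, and it has no latent heat.

## Application to Hawkes processes

In a Hawkes process [14], unit $i$ produces events at rate
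$$\mu_i+\sum_j\int_{-\infty}^tK^{ij}_{t-u}\,dN^j_u,\qquad K^{ij}\ge0.$$
We take the stationary process and, as in [3], set $s_i=+1$ if unit $i$ has an event in a window of length $\Delta t$. The data are the exact moments of $s$.

The process is a Poisson superposition of clusters, each made of a spontaneous event and its descendants [14]. Let $\Pi_i$ be the mean number of clusters which hit unit $i$ in the window, and $\Pi_{ij}$ the mean number which hit both $i$ and $j$. Then
$$q_i=e^{-\Pi_i},\qquad m_i=1-2q_i,\qquad\operatorname{Cov}(s_i,s_j)=4q_iq_j(e^{\Pi_{ij}}-1).\tag{19}$$

We consider $k$ populations with $\mu_i=\mu_a>0$ and $K^{ij}_u=\alpha_{ab}e^{-\nu u}/N$. We assume that the process is subcritical, that is, the matrix $(\alpha_{ab}f_b/\nu)$ has spectral radius below one. Let $\lambda_a$ be the mean rate in population $a$.

At the level of populations, a cluster is a branching process which does not depend on $N$ and whose size has an exponential moment. Clusters start at a rate proportional to $N$, and each event is assigned to a uniformly chosen unit of its population. Hence the covariance of the event counts of two distinct units equals $v_{ab}/N$, with $v_{ab}\ge0$ continuous in the parameters. Repeated hits of one unit by one cluster contribute only at the next order. Thus $\Pi_i\to\lambda_a\Delta t$ and $N\Pi_{ij}\to v_{ab}$, and (19) gives
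$$q_a=e^{-\lambda_a\Delta t},\qquad\hat R_{ab}=v_{ab}\sqrt{\frac{f_aq_a}{1-q_a}\,\frac{f_bq_b}{1-q_b}}.\tag{20}$$

This establishes the first two conditions in (W). For the third, condition on all clusters which contain more than one event. The spins are then independent, and the mean conditional variance of each is bounded below. Hence $I+R\succeq cI$.

In the process itself, a deviation of order one in the activity of a population has probability at most $e^{-cN}$. Indeed, the event counts of the populations are sums of $N$ independent vectors with exponential moments. Given these counts, the bounded differences inequality applies to the number of active units. By Theorem 2(a), the fitted model gives such deviations a probability of order $1/N$ whenever $\hat G\neq0$.

**Theorem 3.** *Fit* (1) *to this process, and let $N\to\infty$ with all other parameters fixed.*

*(a) Let $k=1$. If $\hat R/(1+\hat R)>\theta$, then $NJ_{ij}\to(\operatorname{artanh}m)/m$ and $h_i\to0$. Otherwise mean-field inversion is asymptotically exact. The inequality holds for all large $\Delta t$ if $\alpha/\nu>1-1/\sqrt3$, and fails for all large $\Delta t$ if $\alpha/\nu<1-1/\sqrt3$. For any $\alpha\in(0,\nu)$ and any $\Delta t$, it holds when $\mu$ is small enough.*

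*(b) Suppose that, without cross-excitation, every population satisfies the inequality in (a) and all $m_a$ have the same sign. Then for all sufficiently small $\alpha_{ab}\ge0$ with $a\ne b$, and for $i,j$ in populations $a,b$,*
$$NJ_{ij}\to\delta_{ab}\,\frac{\operatorname{artanh}m_a}{f_am_a},\qquad h_i\to0.$$

*(c) For $k=2$ there is a nonempty open set of parameters $(\mu_a,\alpha_{ab})$ with the following property. The mean energy per spin of the fitted model changes by a nonvanishing amount between $\beta=1$ and some $\beta_N\to1$, and the specific heat per spin diverges at a point of this interval.*

*Proof of (a).* The first two statements follow from (16) and (18). With $n=\alpha/\nu$ and $\lambda=\mu/(1-n)$, the covariance formula of Hawkes [14] reads
$$v=\lambda\Big(\frac1{(1-n)^2}-1\Big)\Big(\Delta t-\frac{1-e^{-(\nu-\alpha)\Delta t}}{\nu-\alpha}\Big).$$
As $\Delta t\to\infty$ we have $\hat R\to0$ and $\hat R/(q\lambda\Delta t)\to(1-n)^{-2}-1$, while $\theta/(q\lambda\Delta t)\to2$. The two limits are equal at $n=1-1/\sqrt3$. As $\mu\to0$ with $\Delta t$ fixed, $\hat R$ has a positive limit and $\theta\to0$.

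*Proof of (b).* By (17), the matrix $\operatorname{diag}(\theta_a)$ is stable. Equality in the stability condition holds when any subset of the populations is reversed. Put $\zeta_a=\sqrt{f_a}\,|m_a|/\sigma_a$, and let $e_a$ be the coordinate vectors. Since the $m_a$ have the same sign, reversing one or two populations gives vectors proportional to $\zeta_ae_a$ or to $\zeta_ae_a+\zeta_be_b$.

Give the latter vector the weight $\hat R_{ab}/(\zeta_a\zeta_b)\ge0$. This accounts for the off-diagonal entries in (5). The diagonal can be completed with nonnegative weights provided that, for every $a$,
$$\hat R_{aa}\ge\frac{\theta_a}{1-\theta_a}+\sum_{b\ne a}\hat R_{ab}\frac{\zeta_a}{\zeta_b}.$$
This inequality is strict without cross-excitation, so it persists for small $\alpha_{ab}$. By (11), $\hat A=\operatorname{diag}(\theta_a)$, and (16) gives the claim.

*Proof of (c).* Let $\mathcal Z$ be the set of parameters for which $\hat G$ is a nonnegative combination of matrices $yy^T$ from spurious phases with the same entropy as $p_0$. At most three terms are needed, by Carathéodory's theorem. Locally the weights are bounded, the phases stay away from zero, and $\hat A$ is continuous. So $\mathcal Z$ is closed. Outside $\mathcal Z$ some spurious phase has a different entropy per spin, and Theorem 2(c) applies. It remains to find one point outside $\mathcal Z$.

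Let population 1 satisfy the inequality in (a), and put $\alpha_{12}=\alpha_{22}=0$. For each small $\alpha_{21}\ge0$, choose $\mu_2$ so that $m_2=0$. At $\alpha_{21}=0$ we have $\hat G\ne0$, and the only spurious phase is $(x_1,x_2)=(-m_1,0)$. So for small $\alpha_{21}>0$ we still have $\hat G\ne0$, and every spurious phase is close to this one. Moreover $\hat R_{12}>0$.

The second equation in (15) reads $f_1W_{m_1}(x_1)+f_2W_0(x_2)=0$, where
$$W_m(\pm m)=0,\qquad W_m'(x)=\operatorname{artanh}x-\operatorname{artanh}m-\frac{x-m}{1-x^2}.$$
We have $W_0(x)=O(x^4)$, whereas $W'_{m_1}(-m_1)=2m_1(1-\theta_1)/\sigma_1^2\ne0$. Hence $x_1+m_1=O(x_2^4)$. The entropy per spin of the phase therefore differs from that of $p_0$ by
$$-\tfrac12f_2x_2^2+O(x_2^4),$$
which vanishes only if $x_2=0$.

If the parameters were in $\mathcal Z$, then $\hat G$ would be generated by phases with $y_2=0$, so that $\hat G_{12}=0$. For such a phase the first equation in (15) forces $\hat A_{12}=0$. Then (5) would give $\hat R_{12}=0$, a contradiction. ∎

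The threshold $1-1/\sqrt3\approx0.42$ in (a) may be compared with the condition $\alpha>\nu/2$ for metastability reported in [3], on the basis of simulations with $N=100$ and an approximate calculation.

## Discussion

For weakly correlated data, exact inference differs from mean-field inference by a single requirement: the phase which describes the data must be globally stable. When mean-field inversion violates this requirement, the exact couplings stop at the boundary of the stable set. Every metastable data set is therefore mapped to a point of phase coexistence, and no tuning is needed. The effect requires biased variables. If all $m_i=0$ then $D(y)\ge|y|^2/2$, so $\Theta<1$.

This bears on both of the usual readings of an inferred model. By Theorem 3(c), a diverging specific heat at $\beta\to1$ can come from a subcritical process whose moments are known exactly. By Theorem 3(b), the inferred network can split, to leading order, into $k$ disconnected ferromagnets whose couplings depend only on the mean activities and the population sizes. The correlations between populations are then reproduced by rare joint reversals. In this situation the approximate method detects an interaction which the exact one misses, since for $k=2$ mean-field inversion gives the positive entry $\hat R_{12}/\det(I+\hat R)$.

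Our results do not cover correlations of order $N^{-1/2}$ or of order one, which also occur in real data. Within the weakly correlated regime, $\Theta$ is determined by the measured means and correlations alone. Any vector $y$ with $y^TA^{\rm mf}y>2D(y)$ certifies, before an exact fit is attempted, that the fit will lie asymptotically on a first order transition.
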